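# PEARL: Optimal Byzantine-Robust Aggregation with Label Skewness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label skewness, the aggregation rule BOBA of Bao, Wu and He uses a little server data to resist Byzantine clients without discarding honest ones. Its guarantee needs an honest majority and a singular value condition that excludes rare classes, and its noise terms do not shrink as clients are added. We propose *PEARL*, a rule based on one semidefinite program, and prove that its mean squared error is

$$O\Big(\frac{\epsilon^2}{n}+\alpha\tau^2+\alpha^2\tau_s^2+\beta^2(\delta_s^2+c\,\epsilon_s^2)\Big)$$

with a universal constant. Here $n$ and $c$ count clients and classes, $\beta$ is the unknown Byzantine fraction, $\alpha<1$ is a known upper bound on it, and $\delta_s$ measures the spread of the class gradients. The client and server noise covariances have traces at most $\epsilon^2,\epsilon_s^2$ and largest eigenvalues at most $\tau^2,\tau_s^2$. PEARL needs no singular value condition, no honest majority and no knowledge of these scales. For scarce server data, and when $\alpha\le1/3$ or client heterogeneity exceeds $\tau_s$, we determine up to a universal constant the best error of any rule with a BOBA-type guarantee under our assumptions. PEARL attains it.

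## 1 INTRODUCTION

In federated learning (FL), a server trains a model from gradients that clients compute on their own data (McMahan et al., 2017). One *Byzantine* client, free to upload any vector, can move the average gradient anywhere (Blanchard et al., 2017). The server therefore needs a robust aggregation rule (AGR). This is hardest when honest clients disagree, because an AGR that discards unusual gradients also discards clients with unusual data.

Bao, Wu and He (2024) studied the problem under *label skewness*. The $n$ clients hold different mixtures of the same $c$ classes, and the server holds a few samples of each class. The server knows that at most $f=\alpha n$ clients are Byzantine, but does not know the real fraction $\beta$. Their main result (Theorem 5.5) bounds the mean squared error of their rule BOBA by

$$C_1\epsilon^2+C_2\epsilon_s^2+C_3\beta^2\delta_s^2. \tag{1}$$

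Here $\epsilon^2$ and $\epsilon_s^2$ bound the sampling variance of client and server gradients. The distances from the target to the expected client gradients and to the expected class gradients are bounded by $\delta$ and $\delta_s$, respectively.

The attraction of (1) is that heterogeneity costs nothing when nobody attacks. However, the theorem does not apply if some class is held by at most $f$ honest clients. When it does apply, $C_1\ge24c$ and $C_2\ge16c$, so the bound always exceeds the sampling variance of a single client. The accompanying lower bound, $\Omega(\beta^2\delta^2)$, says nothing about the noise terms or about the gap between $\delta$ and $\delta_s$.

We show that the server does not have to locate the simplex spanned by the class gradients. Its diameter is enough. Our rule PEARL (Priced-Exclusion Aggregation, Robust under Label skewness) charges the estimated diameter as the price of excluding a client. It then finds the cheapest explanation of the uploads in terms of exclusions, label skewness and noise. Our contributions are the following.

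- We identify two limits of the existing guarantee: rare classes and a noise floor (Sec. 3).
- We give PEARL, which solves one semidefinite program (SDP) whose size is independent of the model dimension (Sec. 4).
- We prove the bound in the abstract for every $f<n$ (Sec. 5). In the parameters of (1), it gives
$$C_1=O(f/n),\qquad C_2=O(f^2/n^2+c\beta^2),\qquad C_3=O(1),$$
and it is smaller still when the noise is spread over many directions.
- We prove lower bounds for every term (Sec. 5). In particular, unbiasedness forces both $\delta_s$ in place of $\delta$ and the factor $c$ on the server noise.

## 2 RELATED WORKS

**Robust AGRs with IID clients.** Early rules include Krum (Blanchard et al., 2017) and the coordinate-wise median and trimmed mean (Yin et al., 2018). For identically distributed inputs, the optimal squared error with constant probability is of order $\epsilon^2/n+\alpha\tau^2$ (Lugosi and Mendelson, 2021). Jain et al. (2022) adapt to an unknown corruption level when the error scale is known. Charikar et al. (2017) use trusted samples to handle a corrupted majority, and FLTrust (Cao et al., 2021) uses a server gradient to set the scale of client updates.

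**Robust AGRs with non-IID clients.** Away from their breakdown points, bucketing (Karimireddy et al., 2022), nearest neighbor mixing (Allouah et al., 2023) and truncated-quadratic aggregation (Wang et al., 2026) give error $O(\alpha(\epsilon^2+\delta^2))$. Spectral filters (Data and Diggavi, 2021; Allouah et al., 2025) use the largest eigenvalue of the honest covariance in place of its trace, but retain a term that can be of order $\alpha\delta^2$. Most of these results need only an average bound on heterogeneity, whereas we use the uniform bound of Bao et al.

Minimum diameter averaging has squared error $O(\alpha^2)$ times the squared diameter of the noisy honest gradients (Farhadkhani et al., 2022). Plain averaging has error quadratic in $\beta$ if the attack is bounded (Peng et al., 2025). Yang et al. (2025) and Chen et al. (2025) show that rules with the standard server-free guarantee pay for the tolerance $f$ even when there is no attack. Server data lets BOBA and PEARL avoid that heterogeneity cost. We know of no earlier improvement of (1).

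**Techniques we build on.** Reconstructing each point from a spread-out average of the others, and controlling sums over small subsets, are ideas of Steinhardt et al. (2018). Nietert et al. (2024) combine outliers with small displacements of all points. Our semidefinite relaxation rests on the $\pi/2$ theorem of Nesterov (1998); Hopkins (2020) uses a related relaxation for mean estimation. We separate the trace from the largest eigenvalue by symmetrization and contraction, as Lugosi and Mendelson (2021) do. What is new is the priced program, its analysis with noisy server gradients, and the matching lower bounds.

## 3 FL WITH LABEL SKEWNESS

**Setup.** We consider one round with $n\ge3$ clients and $c\ge2$ classes. The clients are split into fixed, unknown sets $\mathcal H$ (honest) and $\mathcal B$ (Byzantine), of sizes $h$ and $b$. The server knows an integer $f$ with $b\le f$ and $1\le f<n$. Put $\alpha=f/n$ and $\beta=b/n$.

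Client $i$ uploads $g_i\in\mathbb R^d$, and the server computes a gradient $\gamma_z$ from its samples of each class $z$. Let $\mu=\frac1h\sum_{i\in\mathcal H}g_i$. An AGR maps $(g_1,\dots,g_n,\gamma_1,\dots,\gamma_c)$ to a vector $\hat\mu$. Its *gradient estimation error* is $\mathbb E\|\hat\mu-\mathbb E\mu\|^2$, where $\|\cdot\|$ is the Euclidean norm.

**Byzantine attack.** Byzantine uploads may depend arbitrarily on all honest gradients and all server gradients.

### 3.1 Distribution of Honest Gradients

Under label skewness, each honest distribution is a mixture of the class distributions. We use only the following consequence (Bao et al., 2024, Proposition 3.3), which we assume throughout:

$$\mathbb Eg_i\in K:=\operatorname{conv}\{\mathbb E\gamma_1,\dots,\mathbb E\gamma_c\}\qquad(i\in\mathcal H). \tag{2}$$

The *honest simplex* $K$ may be degenerate. We write $D$ for its diameter.

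### 3.2 Challenges of Label Skewness

Bound (1) assumes that any $n-2f$ expected honest gradients, after centering, have $(c-1)$-th singular value at least $\sigma>0$. With $\kappa=\frac1{n-2f}+\frac{\delta^2}{\sigma^2}$ and BOBA's threshold $p_{\min}$, its constants are

$$C_1=4+8\kappa\big(2(n-f)+h\big),\quad C_2=16\kappa(n-f)+c\beta^2C_3,\quad C_3=16(1+c|p_{\min}|)^2.$$

**Rare classes.** Suppose that at most $f$ honest clients hold some class. Then at least $n-2f$ expected honest gradients lie in the affine hull of the other $c-1$ class gradients. That hull has dimension at most $c-2$, so no $\sigma>0$ exists. Yet these are exactly the classes that a robust AGR could erase.

**Noise floor.** The squared singular values above sum to at most $(n-2f)\delta^2$. Hence $(c-1)\sigma^2\le(n-2f)\delta^2$ and $\kappa\ge c/(n-2f)$. It follows that $C_1\ge24c$ and $C_2\ge16c$, however large $n$ is.

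## 4 PROPOSED PEARL ALGORITHM

> **Algorithm 1: PEARL**
>
> **Input:** $g_1,\dots,g_n$; $\gamma_1,\dots,\gamma_c$; $f$.
>
> 1. Set $\hat D=\max_{z,z'}\|\gamma_z-\gamma_{z'}\|$ and $m=\min\{f,\lfloor n/3\rfloor\}$.
> 2. Solve program (3) with price $\rho=\hat D$, obtaining weights $r$.
> 3. Set $\tilde\mu=\sum_ir_ig_i\big/\sum_ir_i$.
> 4. If $f\le n/3$, output $\hat\mu=\tilde\mu$. Otherwise output the projection $\hat\mu$ of $\tilde\mu$ onto the closed ball with center $\gamma_1$ and radius $2\hat D$.

### 4.1 Stage 1: Pricing the Exclusions

Noise matters through the total influence of about $m$ clients. For $X\in\mathbb R^{d\times n}$, we measure this influence by the norm

$$\mathsf S(X)=\max\big\{\|XY^{1/2}\|_F:\ Y\succeq0,\ \ Y_{ii}\le1\ \forall i,\ \ \operatorname{tr}Y\le m\big\}.$$

**Objective.** The variables are weights $r\in[0,1]^n$, a matrix $P\in\mathbb R^{n\times n}$, vectors $a_i,e_i\in\mathbb R^d$ and a slack $s\ge0$. Write $x=\sum_i(1-r_i)$ and $E=[e_1,\dots,e_n]$. Given a price $\rho\ge0$, we solve

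$$\begin{aligned}
\text{minimize}\quad&J=\rho x+ms+\mathsf S(E)\\
\text{subject to}\quad&x\le m,\qquad 0\le P_{ij}\le\frac{\min\{r_i,r_j\}}{n-m},\qquad\sum_jP_{ij}=r_i,\\
&\sum_jP_{ij}(g_i-g_j)=a_i+e_i,\qquad\|a_i\|\le\rho+s .
\end{aligned} \tag{3}$$

Each retained client is compared with a broad average of retained clients. The difference is split into a skewness part $a_i$ and a noise part $e_i$. Skewness up to $\rho$ is free, while an exclusion costs $\rho$, which protects rare classes. If the server has underestimated the diameter, the program can buy extra radius at unit price $m$.

**Optimization.** Program (3) is convex. It is feasible, with $r_i=1$, $P_{ij}=1/n$, $a_i=0$ and $s=0$. Its sublevel sets are compact, so a minimizer exists. Any measurable choice of minimizer will do.

### 4.2 Stage 2: Guarding Against Large Attacks

Stage 1 handles up to $m$ attackers. If there are more, then $\beta>1/3$, and we can afford an error comparable to the spread of the server gradients. The projection in line 4 enforces this. It does little harm under smaller attacks, because the target lies within $O(\tau_s)$ of the ball in root mean square.

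### 4.3 Computational Complexity

Program (3) is an SDP with $O(n^2)$ variables that depends on the uploads only through their Gram matrix (Appendix A.3). PEARL uses $O((n^2+c^2)d)$ operations in addition to setting up and solving this SDP. This is polynomial, but more expensive than BOBA.

## 5 THEORETICAL ANALYSIS

We recall how estimation error controls training, state our assumptions, and then give the lower and upper bounds. The proofs of the new results are in Appendix A.

**Proposition 5.1 (Convergence; Bao et al., 2024, Proposition 5.1).** *Let $\mathcal L$ be non-negative and $L$-smooth. Suppose that $w^{(t+1)}=w^{(t)}-\hat\mu^{(t)}/L$ and $\mathbb E\|\hat\mu^{(t)}-\nabla\mathcal L(w^{(t)})\|^2\le\Delta^2$ for all $t$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w^{(t)})\|^2\le\frac{2L\,\mathcal L(w^{(0)})}{T}+\Delta^2 .$$

With fresh samples in each round, a one-round bound that holds at every model parameter can be substituted for $\Delta^2$.

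**Assumption 5.2 (Bounded variations).** For all $i\in\mathcal H$ and all classes $z$,

$$\mathbb E\|g_i-\mathbb Eg_i\|^2\le\epsilon^2,\quad\|\mathbb Eg_i-\mathbb E\mu\|\le\delta,\quad\mathbb E\|\gamma_z-\mathbb E\gamma_z\|^2\le\epsilon_s^2,\quad\|\mathbb E\gamma_z-\mathbb E\mu\|\le\delta_s .$$

Moreover, $\operatorname{Cov}(g_i)\preceq\tau^2I$ and $\operatorname{Cov}(\gamma_z)\preceq\tau_s^2I$.

The displayed bounds are those of Bao et al. The covariance bounds add no restriction, since $\tau=\epsilon$ and $\tau_s=\epsilon_s$ are always valid. The smallest valid parameters satisfy

$$\delta\le\delta_s,\qquad\epsilon^2/d\le\tau^2\le\epsilon^2,\qquad\epsilon_s^2/d\le\tau_s^2\le\epsilon_s^2. \tag{4}$$

**Assumption 5.3 (Independent sampling).** The honest gradients and the server gradients are mutually independent.

This holds when they are computed from independent samples. Bound (1) does not use it, and Theorem 5.6 includes a version without it.

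To compare rules, we isolate two properties of every guarantee of the form (1).

**Definition 5.4 (Exact AGR).** An AGR is *exact* if its error is zero in both of the following cases.

- **(U)** There are no Byzantine clients, and all gradients are deterministic.
- **(C)** There are at most $f$ Byzantine clients, and all honest and server gradients equal the same deterministic vector.

Property (U) is the noise-free form of the unbiasedness sought by Bao et al. Any AGR that satisfies (1) under Assumptions 5.2 and 5.3 is exact, however large its finite constants are.

Fix $n,f,b,c,d$ and the six parameters of Assumption 5.2. The *worst-case error* $\mathcal R$ of an AGR is the supremum of its error over all Byzantine sets of size $b$, all attacks, and all gradient distributions satisfying (2) and Assumptions 5.2 and 5.3. We say that server data is *scarce* if

$$\epsilon_s^2/c\ge\epsilon^2/n\qquad\text{and}\qquad\tau_s^2/c\ge\alpha\tau^2. \tag{5}$$

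With equal per-sample variances, this holds if the server has no more data than $1/\alpha$ clients.

**Proposition 5.5 (Lower bounds of gradient estimation error).** *Assume (4) and (5). There is a universal $c_0>0$ such that every AGR, possibly randomized, has*

$$\mathcal R\ge c_0\Big(\frac{\epsilon^2}n+\beta\tau^2+\beta^2\delta^2\Big), \tag{6}$$

*and every exact AGR has*

$$\mathcal R\ge c_0\Big(\frac{\epsilon^2}n+\alpha\tau^2+\alpha^2\min\{\delta^2,\tau_s^2\}+\beta^2(\delta_s^2+c\,\epsilon_s^2)\Big). \tag{7}$$

Bound (6) combines standard arguments with Proposition 5.4 of Bao et al. The new statement is (7). Our main theorem attains it.

**Theorem 5.6 (Upper bound of gradient estimation error for PEARL).** *Under Assumptions 5.2 and 5.3, for all $b\le f<n$ and every attack,*

$$\big(\mathbb E\|\hat\mu-\mathbb E\mu\|^2\big)^{1/2}\le39\frac{\epsilon}{\sqrt n}+9\sqrt\alpha\,\tau+27\alpha\tau_s+18\beta\big(\delta_s+\sqrt c\,\epsilon_s\big). \tag{8}$$

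*If $f\le n/3$, then $\tau_s$ can be replaced by $\min\{\delta,\tau_s\}$. Without Assumption 5.3, the left side is at most $7\epsilon+27\alpha\epsilon_s+18\beta(\delta_s+\sqrt c\,\epsilon_s)$.*

The theorem has three consequences.

- *PEARL needs fewer assumptions.* The last statement implies (1) up to a universal factor. It requires neither a singular value condition nor an honest majority.
- *PEARL has no noise floor.* With $f$, $c$ and the variations fixed, its error is $O(1/n)$, whereas (1) stays above $24c\epsilon^2+16c\epsilon_s^2$. If the noise is isotropic and $d\ge f$, client noise contributes $O(\epsilon^2/n)$, as it does for averaging with no attackers.
- *PEARL is optimal in every term.* It is exact by (8). Under (4) and (5), if $f\le n/3$ or $\tau_s\le\delta$, its worst-case error is within a universal factor of the best among exact AGRs. This holds for all such parameter values at once, although PEARL is given only $f$.

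**Remark.** If unbiasedness is not required, one can set $\rho=0$ and use no server data. For $f\le n/3$, the same proof gives error $O(\epsilon^2/n+\alpha\tau^2+\alpha^2\delta^2)$. This keeps the optimal IID noise rate and reduces the $\alpha\delta^2$ term of spectral filters to $\alpha^2\delta^2$. It matches (6) when $b$ is of order $f$.

## 6 CONCLUSION

One scalar computed from server data is enough to combine unbiasedness under label skewness with optimal dependence on noise, and one further projection removes the need for an honest majority. We have not determined the optimal error when server data is abundant, or when both $f>n/3$ and $\delta\ll\tau_s$. Our lower bounds concern one round of aggregation under moment assumptions. The results are theoretical, and a faster solver for (3) would be useful in practice.

## A MISSING PROOFS

### A.1 Upper Bound of Gradient Estimation Error of PEARL

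We first bound the client and server noise. We then prove a deterministic guarantee for stage 1 and combine the pieces.

#### A.1.1 Notation

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, $t_+=\max\{t,0\}$ and $\Lambda=\delta_s+\sqrt c\,\epsilon_s$. The noise vectors are

$$\xi_i=g_i-\mathbb Eg_i\ \ (i\in\mathcal H),\qquad\bar\xi=\mu-\mathbb E\mu,\qquad\zeta_z=\gamma_z-\mathbb E\gamma_z .$$

The matrices $\Xi,\tilde\Xi\in\mathbb R^{d\times n}$ have columns $\xi_i$ and $\xi_i-\bar\xi$, respectively, on $\mathcal H$, and zero columns on $\mathcal B$. Finally, let

$$\mathcal U=\{u\in\mathbb R^n:\|u\|_\infty\le1,\ \|u\|^2\le m\},\qquad\mathsf N(X)=\max_{u\in\mathcal U}\|Xu\|.$$

#### A.1.2 Useful Lemmas

The first lemma is Nesterov's argument, which we include for completeness.

**Lemma A.1 (Relaxation).** $\mathsf N(X)\le\mathsf S(X)\le\sqrt{\pi/2}\;\mathsf N(X)$.

*Proof.* For the first inequality, take $Y=uu^\top$. For the second, let $Y$ be feasible, draw $Z\sim\mathcal N(0,Y)$, and set $u_i=\sqrt{Y_{ii}}\operatorname{sign}(Z_i)$. Then $u\in\mathcal U$. Gaussian regression of $Z_j$ on $Z_i$ gives $\mathbb E[u_iZ_j]=\sqrt{2/\pi}\,Y_{ij}$, and both sides vanish if $Y_{ii}=0$. Hence

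$$0\preceq\mathbb E\big(u-\sqrt{2/\pi}\,Z\big)\big(u-\sqrt{2/\pi}\,Z\big)^\top=\mathbb Euu^\top-\tfrac2\pi Y .$$

Therefore $\operatorname{tr}(XYX^\top)\le\frac\pi2\mathbb E\|Xu\|^2\le\frac\pi2\mathsf N(X)^2$. ∎

We also use the following consequence of symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), each of which contributes a factor 2. Let the $\xi_i$ be independent and square integrable, let $\chi_i$ be independent uniform signs that are independent of the $\xi_i$, and let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Then

$$\Big\|\sup_{\|v\|\le1}\Big|\sum_i\big(\phi(v^\top\xi_i)-\mathbb E\phi(v^\top\xi_i)\big)\Big|\Big\|_{L^2}\le4\Big\|\sum_i\chi_i\xi_i\Big\|_{L^2}=4\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{1/2}. \tag{9}$$

**Lemma A.2 (Client noise).** *Under Assumptions 5.2 and 5.3, $\|\mathsf S(\tilde\Xi)\|_{L^2}\le6\sqrt n\,\epsilon+\frac32\sqrt{mn}\,\tau$.*

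*Proof.* If $\tau=0$, the noise vanishes. Otherwise put $t=\tau\sqrt{n/m}$ and $\phi(y)=\max_{|q|\le1}(qy-tq^2/2)$. This function is 1-Lipschitz and satisfies $0\le\phi(y)\le y^2/(2t)$. For $u\in\mathcal U$ and $\|v\|\le1$,

$$v^\top\Xi u\le\frac{tm}2+\sum_{i\in\mathcal H}\phi(v^\top\xi_i),\qquad\sum_{i\in\mathcal H}\mathbb E\phi(v^\top\xi_i)\le\frac{n\tau^2}{2t}.$$

Since $tm/2+n\tau^2/(2t)=\sqrt{mn}\,\tau$, inequality (9) yields $\|\mathsf N(\Xi)\|_{L^2}\le\sqrt{mn}\,\tau+4\sqrt n\,\epsilon$.

Next, $\tilde\Xi=\Xi-\bar\xi\mathbf 1_{\mathcal H}^\top$. Every feasible $Y$ has $\mathbf 1_{\mathcal H}^\top Y\mathbf 1_{\mathcal H}\le hm$, so $\mathsf S(\bar\xi\mathbf 1_{\mathcal H}^\top)\le\sqrt{hm}\,\|\bar\xi\|$. Independence gives $\|\bar\xi\|_{L^2}\le\epsilon/\sqrt h$. By Lemma A.1,

$$\|\mathsf S(\tilde\Xi)\|_{L^2}\le\sqrt{\pi/2}\,\big(\sqrt{mn}\,\tau+4\sqrt n\,\epsilon\big)+\sqrt m\,\epsilon .$$

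The claim follows from $m\le n/3$. ∎

**Lemma A.3 (Server noise).** *Under Assumption 5.2:*

1. $\|\hat D\|_{L^2}\le2\Lambda$.
2. $\|(D-\hat D)_+\|_{L^2}\le2\tau_s$.
3. *$\|(\|\gamma_1-\mathbb E\mu\|-2\hat D)_+\|_{L^2}$ is at most $2\tau_s+\epsilon_s$, and at most $3\tau_s$ under Assumption 5.3.*

*Proof.* (1) We have $\hat D\le2\max_z\|\gamma_z-\mathbb E\mu\|\le2\delta_s+2(\sum_z\|\zeta_z\|^2)^{1/2}$.

(2) Fix classes $z,z'$ and a deterministic unit vector $v$ with $v^\top(\mathbb E\gamma_z-\mathbb E\gamma_{z'})=D$. Then

$$\hat D\ge v^\top(\gamma_z-\gamma_{z'})\ge D-|v^\top\zeta_z|-|v^\top\zeta_{z'}|.$$

Each of the last two terms has $L^2$ norm at most $\tau_s$.

(3) Choose a unit vector $v$, depending only on $\gamma_1$, with $v^\top(\gamma_1-\mathbb E\mu)=\|\gamma_1-\mathbb E\mu\|$. Write $\gamma_1-\mathbb E\mu=(\gamma_1-\gamma_2)+\zeta_2+(\mathbb E\gamma_2-\mathbb E\mu)$. Since $\mathbb E\mu\in K$,

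$$\|\gamma_1-\mathbb E\mu\|\le\hat D+|v^\top\zeta_2|+D\le2\hat D+(D-\hat D)_++|v^\top\zeta_2| .$$

The last term has $L^2$ norm at most $\epsilon_s$. If $\gamma_1$ and $\gamma_2$ are independent, conditioning on $\gamma_1$ improves this to $\tau_s$. Now apply part 2. ∎

#### A.1.3 Robustness of PEARL Stage 1

The next lemma is the core of the proof. It holds for every realization of the gradients, so $\rho$ may depend on them.

**Lemma A.4 (Robustness of stage 1).** *Suppose that $b\le m$ and $\|\mathbb Eg_i-\mathbb E\mu\|\le\delta_0$ for all $i\in\mathcal H$. For any $\rho\ge0$, every minimizer of (3) satisfies*

$$(n-m-b)\,\|\tilde\mu-\mu\|\le2\,\mathsf S(\tilde\Xi)+3b\rho+3m(\delta_0-\rho)_+ .$$

*Proof.* Put $s_0=(\delta_0-\rho)_+$, and let $y_i=g_i-\mu$ for every client. For honest clients,

$$y_i=(\mathbb Eg_i-\mathbb E\mu)+(\xi_i-\bar\xi),\qquad\|\mathbb Eg_i-\mathbb E\mu\|\le\rho+s_0,\qquad\sum_{i\in\mathcal H}y_i=0. \tag{10}$$

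**Step 1: Bound the optimal value.** Take $r=\mathbf 1_{\mathcal H}$ and $s=s_0$. Let $P_{ij}=1/h$ on $\mathcal H\times\mathcal H$ and $P_{ij}=0$ elsewhere. Let $a_i=\mathbb Eg_i-\mathbb E\mu$ on $\mathcal H$, let $a_i=0$ on $\mathcal B$, and let $E=\tilde\Xi$. This point is feasible by (10) and $h\ge n-m$. From now on, $r,P,a,E,s$ denote a minimizer. It satisfies

$$\rho x+ms+\mathsf S(E)\le b\rho+ms_0+\mathsf S(\tilde\Xi). \tag{11}$$

**Step 2: Eliminate the Byzantine gradients.** The constraints give

$$a_i+e_i=r_iy_i-\sum_jP_{ij}y_j. \tag{12}$$

For $i,j\in\mathcal B$, let $T_{ij}=P_{ij}/r_j$, with $T_{ij}=0$ if $r_j=0$. Then $P_{ij}=T_{ij}r_j$ and $0\le T_{ij}\le1/(n-m)$. The column sums of $T$ are therefore at most $\theta=b/(n-m)<1$.

Put $\omega=1/(1-\theta)$, and define $u\in\mathbb R^{\mathcal B}$ by $u^\top=\mathbf 1^\top\sum_{k\ge0}T^k$. Then

$$0\le u_j\le\omega,\qquad u_j-\sum_{i\in\mathcal B}u_iT_{ij}=1\qquad(j\in\mathcal B).$$

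For $j\in\mathcal H$, put $t_j=\sum_{i\in\mathcal B}u_iP_{ij}$. Multiplying (12) by $u_i$ and summing over $\mathcal B$ gives

$$\sum_{i\in\mathcal B}u_i(a_i+e_i)=\sum_{j\in\mathcal B}r_jy_j-\sum_{j\in\mathcal H}t_jy_j .$$

Let $\lambda_j=t_j-(1-r_j)$ for $j\in\mathcal H$. Since the honest $y_j$ sum to zero,

$$\sum_{i=1}^nr_iy_i=\sum_{i\in\mathcal B}u_i(a_i+e_i)+\sum_{j\in\mathcal H}\lambda_jy_j. \tag{13}$$

If $b=0$, this holds with empty sums over $\mathcal B$ and $\omega=1$.

**Step 3: Bound the coefficients.** The entry bounds on $P$ give $0\le t_j\le\omega\theta=\omega-1$. Its row sums give $\sum_jt_j\le\omega b$. As $t_j$ and $1-r_j$ are non-negative,

$$\|\lambda\|_\infty\le\omega,\qquad\|\lambda\|_1\le\omega(b+x),\qquad\|\lambda\|^2\le(\omega-1)\omega b+x\le\omega^2m .$$

The last inequality uses $b,x\le m$ and $\omega\ge1$. Also $\|u\|^2\le\omega^2b$. After padding with zeros, both $u/\omega$ and $\lambda/\omega$ thus lie in $\mathcal U$.

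**Step 4: Combine.** Applying (10) and Lemma A.1 to (13), we get

$$\begin{aligned}
\frac1\omega\Big\|\sum_ir_iy_i\Big\|&\le b(\rho+s)+\mathsf S(E)+(b+x)(\rho+s_0)+\mathsf S(\tilde\Xi)\\
&\le\big[\rho x+ms+\mathsf S(E)\big]+2b\rho+2ms_0+\mathsf S(\tilde\Xi)&&(b,x\le m)\\
&\le3b\rho+3ms_0+2\,\mathsf S(\tilde\Xi).&&\text{by (11)}
\end{aligned}$$

Finally, $\tilde\mu-\mu=\sum_ir_iy_i/\sum_ir_i$, where $\sum_ir_i\ge n-m$, and $(n-m)/\omega=n-m-b$. ∎

#### A.1.4 Robustness of PEARL

*Proof of Theorem 5.6.* First suppose that $b\le m$, so that $n-m-b\ge n/3$. By (2), Lemma A.4 applies with $\delta_0=\min\{\delta,D\}$ and $\rho=\hat D$. Lemma A.3 gives $\|\hat D\|_{L^2}\le2\Lambda$ and $\|(\delta_0-\hat D)_+\|_{L^2}\le2\min\{\delta,\tau_s\}$. Since $m\le\alpha n$,

$$\|\tilde\mu-\mathbb E\mu\|_{L^2}\le\|\bar\xi\|_{L^2}+\frac6n\|\mathsf S(\tilde\Xi)\|_{L^2}+18\alpha\min\{\delta,\tau_s\}+18\beta\Lambda. \tag{14}$$

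We have $\|\bar\xi\|_{L^2}\le\epsilon/\sqrt h\le3\epsilon/\sqrt n$. By Lemma A.2, the first two terms of (14) sum to at most $39\epsilon/\sqrt n+9\sqrt\alpha\,\tau$. There are three cases.

- **$f\le n/3$.** Then $b\le f=m$ and $\hat\mu=\tilde\mu$. Thus (14) proves (8) with $\min\{\delta,\tau_s\}$ in place of $\tau_s$.

- **$f>n/3$ and $b\le m$.** Let $\Pi$ be the projection in line 4. It is 1-Lipschitz, so
$$\|\hat\mu-\mathbb E\mu\|\le\|\Pi\tilde\mu-\Pi\mathbb E\mu\|+\|\Pi\mathbb E\mu-\mathbb E\mu\|\le\|\tilde\mu-\mathbb E\mu\|+\big(\|\gamma_1-\mathbb E\mu\|-2\hat D\big)_+ .$$
By Lemma A.3, this adds at most $3\tau_s\le9\alpha\tau_s$ to (14), which proves (8).

- **$f>n/3$ and $b>m$.** Then $\beta>1/3$. Whatever stage 1 returns, $\|\hat\mu-\mathbb E\mu\|\le2\hat D+\|\gamma_1-\mathbb E\mu\|$. The right side has $L^2$ norm at most $5\Lambda\le15\beta\Lambda$.

Without Assumption 5.3, take $\tau_s=\epsilon_s$. Inequality (14) and the last two case arguments remain valid. We have $\|\bar\xi\|_{L^2}\le\epsilon$ and $\mathsf S(\tilde\Xi)\le\sqrt m\,\|\tilde\Xi\|_F\le\sqrt m\,\|\Xi\|_F$. The first two terms of (14) therefore sum to at most $\epsilon+6\sqrt\alpha\,\epsilon\le7\epsilon$. ∎

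The remark after Theorem 5.6 follows from Lemmas A.2 and A.4 with $\rho=0$ and $\delta_0=\delta$. The last two terms of (14) are then replaced by $9\alpha\delta$.

### A.2 Lower Bounds of Gradient Estimation Error

We prove Proposition 5.5 one term at a time. This suffices because the maximum of at most five non-negative terms is at least a fifth of their sum. Scalars stand for multiples of a fixed unit vector. Byzantine clients upload $0$ unless we say otherwise, and all random draws are independent.

#### A.2.1 Lower Bounds for Any AGR

**The term $\epsilon^2/n$.** Let all honest and server gradients be Gaussian with a common unknown mean $\vartheta\in\mathbb R^d$. Give the clients covariance $\frac{\epsilon^2}dI$ and the server gradients covariance $\frac{c\epsilon^2}{nd}I$. Assumption 5.2 holds by (4), (5) and $\alpha\ge1/n$.

The precision-weighted average is sufficient for $\vartheta$ and has law $\mathcal N\big(\vartheta,\frac{\epsilon^2}{d(h+n)}I\big)$. The minimax squared error for an unrestricted Gaussian mean is the trace of the covariance. Hence $\mathcal R\ge\epsilon^2/(2n)$.

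**The term $\beta\tau^2$.** For an integer $1\le k\le f$, put $q=k/(2n)$ and $\vartheta=\tau\sqrt q$. Let

$$g_i\sim\frac\vartheta q\operatorname{Bernoulli}(q)\quad(i\in\mathcal H),\qquad\gamma_z\sim2c\,\vartheta\operatorname{Bernoulli}\Big(\frac1{2c}\Big). \tag{15}$$

All means equal $\vartheta$. The client variances are at most $\tau^2$, and the server variances are at most $2c\vartheta^2\le c\alpha\tau^2\le\tau_s^2$. Let $\mathcal E_k$ be the event that all server gradients vanish and at most $k$ uploads are nonzero. Markov's inequality, a union bound and independence give $\Pr(\mathcal E_k)\ge1/4$.

If $b=0$, there is nothing to prove, so take $k=b\ge1$. Each input in $\mathcal E_b$ also comes from a deterministic instance with target $0$ and exactly $b$ Byzantine clients. Conditionally on any such input, $\hat\mu$ therefore has $L^2$ norm at most $\sqrt{\mathcal R}$. Instance (15) now gives $\sqrt{\mathcal R}\ge\frac12(\vartheta-\sqrt{\mathcal R})$. Thus $\mathcal R\ge\vartheta^2/9=\beta\tau^2/18$.

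**The term $\beta^2\delta^2$.** Let $k=\min\{b,h\}$. Consider the deterministic input in which $\gamma_1$ and $k$ uploads equal $\delta$ and everything else is $0$. If these $k$ clients are Byzantine, the target is $0$. If they are honest, it is $k\delta/h\ge\beta\delta$. Both readings are valid with exactly $b$ Byzantine clients, so $\mathcal R\ge\beta^2\delta^2/4$. This proves (6).

#### A.2.2 Lower Bounds for Exact AGRs

Exactness determines the output on two kinds of input.

- **(i)** If all server gradients vanish and at most $f$ uploads are nonzero, the output is $0$. This follows from (C), reading the nonzero uploads as Byzantine.
- **(ii)** If one server gradient and $b$ uploads equal $y$ and everything else vanishes, the output is $\beta y$. This follows from (U), reading these $b$ clients as honest holders of that class and the others as honest holders of another class.

**The term $\alpha\tau^2$.** Use (15) with $k=f$. By (i), the output on $\mathcal E_f$ is $0$. Hence $\mathcal R\ge\vartheta^2/4=\alpha\tau^2/8$.

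**The term $\alpha^2\min\{\delta^2,\tau_s^2\}$.** Put $a=\min\{\delta,\tau_s\}$. Let $\gamma_1$ be uniform on $\{0,2a\}$, and let the other server gradients be $0$. Let $\min\{f,h\}$ honest gradients equal $a$ and the rest equal $0$. All means lie in $[0,a]$ and $\operatorname{Var}\gamma_1=a^2$, so the instance is valid. Its target is at least $\alpha a$. By (i), the output is $0$ with probability at least $1/2$. Hence $\mathcal R\ge\alpha^2a^2/2$.

**The term $\beta^2\delta_s^2$.** Let $\gamma_1=\delta_s$, and let all other server gradients and all honest gradients be $0$. The Byzantine clients upload $\delta_s$. The target is $0$, while by (ii) the output is $\beta\delta_s$. Hence $\mathcal R\ge\beta^2\delta_s^2$.

**The term $c\beta^2\epsilon_s^2$.** Let all honest gradients be $0$. Let $\gamma_z=\sqrt c\,\epsilon_sB_zV_z$, where $B_z\sim\operatorname{Bernoulli}(1/c)$ and $V_z$ is uniform on the unit sphere. Then $\mathbb E\gamma_z=0$ and $\operatorname{Cov}(\gamma_z)=\frac{\epsilon_s^2}dI$, so the instance is valid by (4).

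With probability $(1-1/c)^{c-1}>1/3$, exactly one $B_z$ equals $1$. In that case, let the Byzantine clients copy the corresponding $\gamma_z$. By (ii), the output has norm $\beta\sqrt c\,\epsilon_s$, while the target is $0$. Hence $\mathcal R\ge c\beta^2\epsilon_s^2/3$.

Together with the term $\epsilon^2/n$ from A.2.1, these bounds prove (7). ∎

**Remark.** Only the last attack looks at the server gradients. If they are hidden, take $\gamma_z=\sqrt c\,\tau_sB_z\chi_z$ with uniform signs $\chi_z$, and let the attackers always upload $\sqrt c\,\tau_s$. This gives $\mathcal R\ge c\beta^2\tau_s^2/6$, which has the same order when only total variances are constrained ($\tau_s=\epsilon_s$).

### A.3 Computational Complexity of PEARL

The maximization defining $\mathsf S(E)^2$ is strictly feasible, as a small multiple of the identity shows. By SDP duality, with the minimum attained,

$$\mathsf S(E)^2=\min\Big\{m\nu_0+\sum_{i=1}^n\nu_i:\ \nu_0,\dots,\nu_n\ge0,\ \ \nu_0I+\operatorname{diag}(\nu_1,\dots,\nu_n)\succeq E^\top E\Big\}.$$

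After rescaling and taking a Schur complement, $\mathsf S(E)\le t$ holds exactly when some $\nu_0,\dots,\nu_n\ge0$ satisfy

$$m\nu_0+\sum_{i=1}^n\nu_i\le t,\qquad\begin{pmatrix}\nu_0I+\operatorname{diag}(\nu_1,\dots,\nu_n)&E^\top\\E&tI\end{pmatrix}\succeq0 .$$

The remaining constraints of (3) are linear or second-order cone constraints, so (3) is an SDP.

Projecting every $a_i$ and $e_i$ onto the span of the uploads preserves feasibility and does not increase $J$. We may therefore work in at most $n$ coordinates, obtained from the Gram matrix. Forming this matrix, $\hat D$ and the output takes $O((n^2+c^2)d)$ operations.

An approximate solution suffices. A feasible point whose value is within $\eta$ of the optimum adds $\eta$ to the right side of (11), and hence at most $3\eta/n$ to (8).
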